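\documentclass[11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\crl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\newcommand{\RR}{\mathbb R}
\newcommand{\Eo}{\mathcal E_0}
\newcommand{\Om}{\overline\Omega}

\begin{document}

\title[Regular decompositions without remainder]{Regular Decompositions Without Remainder for Virtual Elements on Meshes of Voronoi Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hiptmair--Xu preconditioner rests on splitting an edge function into an interpolated nodal field, a gradient, and a high-frequency remainder. We prove that, for lowest order virtual elements in 3D, no remainder is needed on meshes of Voronoi type. These are meshes in which, apart from certain small groups of nodes, each interior node is surrounded by four edges and at most one edge enters the domain from each boundary node. The elements must be of comparable size, uniformly star-shaped, and have a bounded number of edges, but edges and facets may be arbitrarily small. The estimates hold in stabilized norms, with essential boundary conditions. They cover all generic Voronoi meshes of a convex polyhedron for which the ratio of covering radius to site separation stays below a fixed number less than one.

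There are two consequences. First, the preconditioner is uniformly optimal without any smoother, for edge elements on meshes of Voronoi type and also for facet elements on the Voronoi meshes just described. Second, on meshes of Voronoi type the nodal auxiliary space is itself a spurious-free discretization of the Maxwell eigenvalue problem, with three unknowns per node and no divergence penalty, including on non-convex contractible domains.
\end{abstract}

\maketitle

\section{Introduction}

Nodal auxiliary space preconditioning reduces problems in $H^{\crl}$ and $H^{\dive}$ to scalar elliptic problems. Its foundation is the discrete regular decomposition of Hiptmair and Xu \cite{HX}, which for an edge function reads
\begin{equation}\label{eq:HX}
 v=\tilde v+\Pi_h^1\psi+\grad p .
\end{equation}
Here $\psi$ and $p$ are nodal functions, and the remainder $\tilde v$ is left to a smoother. Boon and Nilsson \cite{BN} extended \eqref{eq:HX} and the preconditioner to the Virtual Element Method (VEM). Their analysis assumes strictly convex elements whose edges and facets all have size comparable to $h$, and they list the weakening of these assumptions as a direction for research. The restriction matters in practice, since three-dimensional Voronoi meshes commonly contain very short edges.

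On tetrahedra, the remainder is unavoidable. A standard mesh with $N$ nodes carries about $6N$ independent curls, and a nodal vector field has $3N$ unknowns. In the polyhedral setting of \cite{BN}, the count is different. Four edges meet at a node of a generic Voronoi mesh, and $(\psi,p)$ has four unknowns there. The purpose of this work is to turn this coincidence into a stable decomposition with $\tilde v=0$. The difficulty is uniformity: a nodal field of moderate size has almost no circulation along a short edge, and the four edges at a node may be almost parallel.

A decomposition without remainder says that nodal fields represent every discrete curl in a stable way. This has consequences for discretization as well as for solvers. Nodal elements are known to produce spurious Maxwell eigenvalues \cite{Boffi}. The usual remedies add weighted or mesh-dependent divergence terms \cite{CD,BG}. Without such terms, convergence has been proved on split meshes: from degree one on Powell--Sabin splits in 2D \cite{BGN}, and from degree two on Worsey--Farin splits in 3D \cite{BGGN}. We obtain a 3D method of this kind whose only unknowns are the values at the nodes.

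Besides \cite{BN}, the closest earlier work is that of Beir\~ao da Veiga and Lipnikov \cite{BL}. They found that, for the Stokes problem in 2D, nodes with three edges make edge bubbles unnecessary. Our treatment of nodes with four edges is in the same spirit, but concerns the curl in 3D, where the gradient has to take part. The decompositions for simplicial meshes in \cite{HX,GNV} contain a remainder. Small edges and facets have been analyzed for scalar VEM, see e.g.\ \cite{BS}, while recent Poincar\'e inequalities for polytopal complexes \cite{DHH,Pit} use a shape-regular simplicial submesh, which our meshes need not possess.

All results concern quasi-uniform meshes of star-shaped polyhedra with boundedly many edges (Assumption~\ref{ass:mesh}), on a contractible domain with essential boundary conditions. The main contributions are the following.
\begin{itemize}
\item On meshes of Voronoi type (Assumption~\ref{ass:type}), \eqref{eq:HX} holds with $\tilde v=0$, uniformly in the sizes of edges and facets. On Voronoi meshes with sparse slivers (Assumption~\ref{ass:vor}), the facet space also splits without remainder. See Theorem~\ref{thm:main}.
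\item Under these respective assumptions, the edge and facet preconditioners have bounded condition number without any smoother (Theorem~\ref{thm:prec}).
\item On meshes of Voronoi type, the nodal space approximates the positive Maxwell eigenvalues with correct multiplicities and no spurious ones. The error is $O(h^2)$ if the eigenspace is smooth (Theorem~\ref{thm:maxwell}).
\end{itemize}

Two further results come with these. If the smoother is retained, the preconditioners are uniformly optimal under Assumption~\ref{ass:mesh} alone, so convexity and lower bounds on edges and facets can be dropped. Moreover, the condition on slivers is automatic for sufficiently well spaced sites (Lemma~\ref{lem:three}). We stress that the norms are the computable, stabilized ones. On the meshes of \cite{BN} they are equivalent to the usual norms. On degenerate meshes the weights matter, and the preconditioning results require the facet weight in \eqref{eq:weights}.

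Section~\ref{sec:prelim} fixes the setting and discusses the mesh assumptions. The decomposition is proved in Section~\ref{sec:decomp}, and applied to preconditioning in Section~\ref{sec:prec} and to the eigenvalue problem in Section~\ref{sec:maxwell}. Section~\ref{sec:concl} concludes.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Domain and mesh}

Let $\Omega\subset\RR^3$ be a bounded, contractible polyhedron whose boundary is locally a Lipschitz graph. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $B(x,r)$ for a closed ball. For $x\in\Om$ and small $r$, there is a set $U=U(x,r)$ with
\begin{equation}\label{eq:U}
 \Om\cap B(x,r)\subset U\subset\Om\cap B(x,C_0r),
\end{equation}
such that $U$ is uniformly bi-Lipschitz equivalent to a cube of side $r$, and $U\cap\partial\Omega$ is empty or contractible. One takes either the ball itself or the part of a coordinate cylinder below the graph.

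\begin{assumption}\label{ass:mesh}
The elements $K$, facets $F$, edges $E$, and nodes $a$ form a regular cell decomposition of $\Om$, and the facets are simple planar polygons. There is a $\gamma>0$ such that each element has diameter at most $h$, has at most $1/\gamma$ edges, and is star-shaped with respect to a ball of radius $\gamma h$.
\end{assumption}

This assumption is in force throughout. An entity $\sigma$ has diameter $h_\sigma$ and centroid $c_\sigma$, and $x_\sigma:=x-c_\sigma$. It is called \emph{inner} if it is not contained in $\partial\Omega$. The constants in $\lesssim$ and $\eqsim$ depend only on $\Omega$, $\gamma$, and the parameter $\theta$ introduced below. We assume that $h\le h_0$, with $h_0$ depending on the same data. The word \emph{near} means within a distance $\lesssim h$. Only boundedly many entities lie near any point, so local estimates can be squared and summed.

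\subsection{Virtual element spaces of lowest order}

Let $V_h^0\subset H^1_0$, $V_h^1\subset H_0^{\crl}$, and $V_h^2\subset H_0^{\dive}$ be the nodal, edge, and facet spaces of \cite{BBDMR}, which are those used in \cite{BN}. Let $V_h^3$ be the piecewise constants. The operators $\grad$, $\crl$, $\dive$ are all denoted by $d:V_h^k\to V_h^{k+1}$. The degrees of freedom $v_\sigma$ of $v\in V_h^k$ are its values, circulations, fluxes, or integrals on the inner entities of dimension $k$. The local spaces $V_h^k(K)$ contain the constants, and we use two further properties.
\begin{enumerate}[(V1)]
\item A field $z\in V_h^2(K)$ has constant divergence, constant normal trace on each facet, and $\int_Kz\cdot(x_K\times y)=0$ for all $y\in\RR^3$.
\item For $v\in V_h^1(K)$ and a facet $F$, the field $n\times v$ has constant surface divergence on $F$ and constant normal trace on each edge, and $\int_Fv\cdot x_F=0$.
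\end{enumerate}

Let $C_k$ be the space of real cellular $k$-chains modulo those in $\partial\Omega$, with the maximum norm $|\cdot|_\infty$ on coefficients. The degrees of freedom identify $V_h^k$ with the dual of $C_k$, and $(dv)(c)=v(\partial c)$. Since $\Omega$ is contractible, the cohomology of $(\Om,\partial\Omega)$ vanishes in degrees $1$ and $2$. The discrete complex is therefore exact at $V_h^1$ and $V_h^2$.

The auxiliary space $W_h$ is the vector-valued nodal space, with one vector $\psi(a)$ at \emph{every} node. Its members are affine on edges and satisfy $\int_F(x_F\cdot\nabla)\psi=0$. Integration by parts gives
\begin{equation}\label{eq:quad}
 \int_{[a,b]}\psi=\frac{|b-a|}2\big(\psi(a)+\psi(b)\big),\qquad
 \int_F\psi=\sum_{E=[a,b]\subset F}m_{F,E}\big(\psi(a)+\psi(b)\big).
\end{equation}
Here $m_{F,E}:=\frac14|E|\,(x_F\cdot n_{F,E})|_E$, with $n_{F,E}$ the outward normal of $F$ along $E$. Note that $|m_{F,E}|\le h_F^2$ and $\sum_Em_{F,E}=|F|/2$, and that $m_{F,E}>0$ if $F$ is convex.

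For $k=1,2$, the interpolant $\Pi_h^k$ maps a continuous field to the member of $V_h^k$ with the same degrees of freedom on inner entities. It thus discards the boundary degrees of freedom. On fields that satisfy the boundary condition, it is the canonical interpolant.

\begin{lemma}[Moments]\label{lem:mom}
Let $v\in V_h^1(K)$ and $z\in V_h^2(K)$. Let $H$ be an affine field with $|H|\le1$ on $B(c_K,h)$. Then
\[
 \Big|\int_Kz\cdot H\Big|\lesssim h\max_F|z_F|,\qquad
 \Big|\int_F(n\times v)\cdot H\Big|\lesssim h\max_E|v_E|,\qquad
 \Big|\int_Kv\Big|\lesssim h^2\max_E|v_E| .
\]
\end{lemma}
\begin{proof}
Write $H=\grad r+x_K\times y$, with $r$ quadratic and of zero mean on $K$. Then $|r|\lesssim h$ on $K$, and (V1) gives $\int_Kz\cdot H=\sum_F\pm z_F|F|^{-1}\int_Fr$. The second bound follows in the same way from (V2), after writing the tangential part of $H$ as $\grad_Fr+c\,n\times x_F$. For the third, insert $H=\frac12y\times x_K$, whose curl is $y$, into Green's formula
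\begin{equation}\label{eq:green}
 \int_K\crl v\cdot H-\int_Kv\cdot\crl H=\int_{\partial K}(n\times v)\cdot H ,
\end{equation}
and use the first two bounds.
\end{proof}

\subsection{Discrete norms}

A bar denotes the elementwise mean, which is computable by the preceding proof. For $k=1,2$ we use the stabilized norms
\begin{equation}\label{eq:weights}
 \|v\|_h^2:=\|\bar v\|^2+\sum_K\sum_{\sigma\subset K}\omega_\sigma\,(v-\bar v|_K)_\sigma^2,
 \qquad h\le\omega_E\le\frac{h^3}{|E|^2},\qquad\omega_F=\frac h{h_F^2},
\end{equation}
with inner products $(\cdot,\cdot)_h$. On $V_h^3$ we set $\|\cdot\|_h=\|\cdot\|$ and $\omega_K=|K|^{-1}$. The stabilization in \cite{BN} has $\omega_E=h^2/|E|$ and $\omega_F=h/|F|$. It agrees with \eqref{eq:weights}, up to constants, whenever $|F|\eqsim h_F^2$. We further define $\|v\|_{V,h}^2:=\|v\|_h^2+\|dv\|_h^2$ and
\begin{align*}
 \|v\|_S^2&:=h^{3-2k}\sum_\sigma h_\sigma^{-2}v_\sigma^2, &&v\in V_h^k,\\
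 \|\psi\|_{1,h}^2&:=h\sum_{E=[a,b]}|\psi(a)-\psi(b)|^2+h\sum_{a\in\partial\Omega}|\psi(a)|^2+h^3\sum_a|\psi(a)|^2, &&\psi\in W_h .
\end{align*}
The last norm belongs to an unweighted graph Laplacian with a weakly imposed Dirichlet condition.

\begin{lemma}[Continuity]\label{lem:cont}
For $k=1,2,3$ and $v\in V_h^k$, we have $\|v\|_h^2\eqsim\sum_\sigma\omega_\sigma v_\sigma^2\gtrsim h^{3-2k}\sum_\sigma v_\sigma^2$. For $k=1,2$ and $\psi\in W_h$,
\begin{gather*}
 h^{-1}\|v\|_h+\|dv\|_h\lesssim\|v\|_S,\qquad \|\Pi_h^k\psi\|_h^2\lesssim h^3\sum_a|\psi(a)|^2,\\
 \|\Pi_h^k\psi\|_{V,h}^2\lesssim\|\psi\|_{1,h}^2\lesssim h\sum_a|\psi(a)|^2 .
\end{gather*}
\end{lemma}
\begin{proof}
The equivalence follows from Lemma~\ref{lem:mom} and $h^{3-2k}\lesssim\omega_\sigma\lesssim h^3|\sigma|^{-2}$. The bound by $\|v\|_S$ then uses $h_E\le h_F\le h$ for $E\subset F$, and the bound on $\|\Pi_h^k\psi\|_h$ uses \eqref{eq:quad}. Let $o_K$ be the oscillation of $\psi$ over the nodes of $K$, plus the largest value of $|\psi|$ at its boundary nodes, if any. Constants have zero curl and divergence, so
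\[
 |(\crl\Pi_h^1\psi)_F|\lesssim h_F\,o_K\quad(F\subset K),\qquad|(\dive\Pi_h^2\psi)_K|\lesssim h^2o_K .
\]
The edge graph of $K$ is connected, whence $h\sum_Ko_K^2\lesssim\|\psi\|_{1,h}^2$. The last inequality is immediate.
\end{proof}

\subsection{Meshes of Voronoi type}

Fix $0<\theta\le1/3$. An inner node is \emph{regular} if it has exactly four edges and the convex hull of their unit tangents, pointing away from the node, contains $B(0,\theta)$. A boundary node is \emph{regular} if it has at most one inner edge. Edge lengths play no role in this definition.

A graph is \emph{admissible} if each component has at most $1/\theta$ nodes and is either a tree or has exactly one cycle, of odd length. In particular, components with at most three nodes are always allowed. Let $G$ be the graph formed by the inner edges both of whose endpoints are irregular. A set $\Eo$ of inner edges is \emph{exceptional} if $G$ becomes admissible when these edges are removed. The set of all inner edges is always exceptional.

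\begin{assumption}[Voronoi type]\label{ass:type}
The graph $G$ is admissible, so that one may take $\Eo=\emptyset$.
\end{assumption}

\begin{lemma}[Admissible graphs]\label{lem:graph}
Given vectors $Y_E$ on the edges of an admissible graph, there are vectors $\xi_a$, depending linearly on them, with $\xi_a+\xi_b=Y_E$ for all $E=[a,b]$ and $\sum_a|\xi_a|^2\lesssim\sum_E|Y_E|^2$. Moreover,
\begin{equation}\label{eq:graph}
 \sum_E|Y_E|^2\lesssim\sum_a\Big|\sum_{E\ni a}Y_E\Big|^2 .
\end{equation}
\end{lemma}
\begin{proof}
On an odd cycle, $2\xi_a$ is the alternating sum of the $Y_E$ around the cycle, starting at $a$. In a tree, set $\xi=0$ at one node. In both cases the other values follow edge by edge, in a bounded number of steps. Then \eqref{eq:graph} follows from $\sum_E|Y_E|^2=\sum_a\xi_a\cdot\sum_{E\ni a}Y_E$.
\end{proof}

We now turn to actual Voronoi meshes. Let $\Omega$ be convex. Let the sites $x_i\in\Om$ have mutual distances at least $s$, and let every point of $\Om$ lie within distance $R$ of a site. Set $h=2R$, and let $K_i$ be the set of points of $\Om$ for which $x_i$ is a nearest site. The mesh is \emph{generic} if, for $j=0,\dots,3$, no point in the relative interior of a $j$-dimensional face of $\Om$ belongs to more than $j+1$ elements. This holds for almost every choice of sites.

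In a generic mesh, an inner node belongs to four elements. Their sites span its Delaunay tetrahedron, and its edges point along the outward normals $t_1,\dots,t_4$ of that tetrahedron. We call the node a \emph{sliver} if the tetrahedron has volume less than $2\theta h^3$.

\begin{assumption}[Voronoi mesh with sparse slivers]\label{ass:vor}
The domain is convex, the mesh is a generic Voronoi mesh with $s\ge\theta R$, and the edges that join two slivers form an admissible graph.
\end{assumption}

\begin{lemma}\label{lem:vor}
Assumption~\ref{ass:vor} implies Assumptions~\ref{ass:mesh} and~\ref{ass:type}.
\end{lemma}
\begin{proof}
The element $K_i$ is convex, contains $\Om\cap B(x_i,s/2)$, and has boundedly many neighbors. This gives Assumption~\ref{ass:mesh}. It remains to show that all nodes other than slivers are regular.

A boundary node with an inner edge belongs to exactly three elements and lies in the interior of a side of $\Om$. Its inner edges lie on the line equidistant from the three sites, and only one half of this line enters $\Omega$. At an inner node, let $A_i\le h^2/2$ be the face areas of the tetrahedron, and let $e$ be a unit vector. The projection of the tetrahedron along $e$ has area $\sum_iA_i(e\cdot t_i)_+$, which is at least the volume divided by $h$. Unless the node is a sliver, it follows that $\max_ie\cdot t_i\ge\theta$ for all $e$.
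\end{proof}

The sites of three elements with a common point lie on a circle of radius at most $R$. They therefore form a triangle in which all angles have sine at least $s/(2R)$. Tetrahedra can still be arbitrarily flat, even for well spaced sites. The next lemma limits how they can cluster.

\begin{lemma}[Well spaced sites]\label{lem:three}
For each $\eta\in(0,1)$ there is a $\theta>0$ such that every generic Voronoi mesh of a convex polyhedron with $R\le(1-\eta)s$ satisfies Assumption~\ref{ass:vor}.
\end{lemma}
\begin{proof}
We show that, for small $\theta$, connected sets of slivers have at most three members. Otherwise, scale to $R=1$ and take a sequence of connected sets of four nodes whose tetrahedra have volumes tending to zero. After translation and passage to a subsequence, the incidences are fixed and the sites converge.

Each limit tetrahedron is flat and inscribed in a sphere, so its vertices lie on a circle. Adjacent tetrahedra share three distinct sites. Hence all the sites lie on one circle, of radius at most $1$. Their mutual distances exceed $1$, so there are at most five of them. The four tetrahedra must then be obtained from five sites $x_1,\dots,x_5$ by omitting, say, $x_1,\dots,x_4$ in turn.

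Along the sequence, choose a unit vector $\mu\in\RR^5$ with $\sum\mu_i=0$ and $\sum\mu_ix_i=0$. Then $\sum_i\mu_i|x-x_i|^2$ is a constant $\kappa$, and we may assume $\kappa\ge0$. Let $a$ be the node that omits $x_r$, and $\rho$ its distance to its four sites. Evaluation at $a$ gives $\kappa=\mu_r(|a-x_r|^2-\rho^2)$. The bracket is positive by genericity, so $\mu_1,\dots,\mu_4\ge0$. In the limit, $x_5$ is a convex combination of $x_1,\dots,x_4$. This is impossible for distinct points on a circle.
\end{proof}

\begin{remark}[Examples]\label{rem:ex}
(a) Divide a cube into cubes of side $\ell$, and move their centers generically by at most $0.04\,\ell$. We may take $R=0.91\,\ell$ and $s=0.92\,\ell$, so Lemma~\ref{lem:three} applies. Our constants stay bounded as the perturbation tends to zero, although edges and facets collapse and no inner node of the limit mesh is regular.

(b) Let $\Omega$ be an L-shaped or Fichera domain composed of cubes. Intersect it with the Voronoi tiling of the lattice of all cube centers and corners. The resulting elements are uniformly star-shaped. At each inner node the tangents are $(\pm1,1,0)/\sqrt2$ and $(0,-1,\pm1)/\sqrt2$, up to symmetry, and each boundary node has at most one inner edge. Thus Assumption~\ref{ass:type} holds on these non-convex domains.
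\end{remark}

\section{Regular decomposition for virtual elements}\label{sec:decomp}

The proof has three stages. We first obtain a decomposition whose remainder is small in an unweighted norm. A gradient then makes the remainder on each edge proportional to the length of that edge. Finally, the remainder is absorbed into the nodal spaces.

\subsection{Filling cycles}

We need two ways of writing a cycle as a boundary. The second works at scales far below $h$, and uses radial projections as in the deformation theorem of Federer and Fleming \cite{FF}.

\begin{lemma}[Filling]\label{lem:fill}
\leavevmode
\begin{enumerate}[(i)]
\item Let $c\in C_j$, $j\le2$, be a cycle supported near a point $x\in\Om$. If $j=0$, assume that its coefficients sum to zero or that $x$ is near $\partial\Omega$. Then $c=\partial c'$, with $c'$ supported near $x$ and $|c'|_\infty\lesssim|c|_\infty$.
\item There are constants $\delta_0\in(0,1]$ and $C_1$ with the following property. If a cycle $c\in C_1$ is supported in $B(a,r)$, with $a$ a node and $r\le\delta_0h$, then $c=\partial c'$, where all facets of $c'$ are contained in $B(a,C_1r)$ and $|c'|_\infty\lesssim|c|_\infty$.
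\end{enumerate}
\end{lemma}
\begin{proof}
In both parts, $\partial c'=c$ is a linear system of bounded size with matrix entries $0,\pm1$. There are finitely many such matrices. Hence the solution of least norm satisfies the bound, and only solvability has to be shown.

(i) Choose $U$ as in \eqref{eq:U}, with $r\eqsim h$, so that it contains the support of $c$. In the second alternative for $j=0$, choose it to meet $\partial\Omega$. The singular homology class of $c$ in $(U,U\cap\partial\Omega)$ is zero. So is its class in $(X,X\cap\partial\Omega)$, where $X$ is the union of the elements that meet $U$. Since cellular and singular homology agree, $c$ bounds a cellular chain in $X$.

(ii) Again $c$ is null-homologous in $(U,U\cap\partial\Omega)$, with $U=U(a,r)$. For small $\delta_0$, the set $U$ avoids the centers of the balls in Assumption~\ref{ass:mesh}. In each element $K$, let $\pi$ be the radial projection from that center onto $\partial K$. This map is continuous on $U$ and fixes the facets. Since $K$ contains the convex hull of its ball and $\pi(x)$, we have
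\[
 \gamma|x-\pi(x)|\le\dist(x,\partial K)\le|x-a| .
\]
Hence $\pi(U)\subset B(a,C_1r)$, with $C_1=C_0(1+1/\gamma)$.

A facet that is not contained in this ball has a relative interior point outside it. Remove that point and retract the rest of the facet onto its boundary. Let $X$ be the union of all edges and of the facets contained in the ball. The composition of the two maps sends $(U,U\cap\partial\Omega)$ to $(X,X\cap\partial\Omega)$ and fixes $c$. Thus $c$ bounds a cellular chain in $X$.
\end{proof}

\subsection{A decomposition with an unweighted remainder}

We identify vector fields with differential forms and use the following result \cite[Thm.~4.9]{CM}. If $w$ is a smooth $k$-form with compact support in $\Omega$, there is a $k$-form $\Psi$ with coefficients in $H_0^1(\Omega)$ such that
\begin{equation}\label{eq:CM}
 d\Psi=dw,\qquad\|\Psi\|_{H^1}\lesssim\|dw\| .
\end{equation}

Fix smooth functions $\chi_a\ge0$, indexed by the nodes, with sum $1$ on $\Om$, with $\chi_a$ supported in $B(a,5h)$, and with $|\nabla\chi_a|\lesssim h^{-1}$. We require $\chi_a$ to have compact support in $\Omega$ if $a$ is inner. This is arranged by taking $\chi_a=0$ for inner nodes within $2h$ of the boundary, and supports of radius $2h$ for the other inner nodes.

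The next proof combines Whitney's formula for forms built from a partition of unity \cite{Whi}, the acyclic carrier argument, and a mollifier that preserves boundary conditions \cite{EG}.

\begin{lemma}\label{lem:unweighted}
Let $k\in\{1,2\}$ and $v\in V_h^k$. There are $\phi\in W_h$ and $u\in V_h^k$ with
\[
 dv=d(\Pi_h^k\phi+u),\qquad\|\phi\|_{1,h}^2+h^{1-2k}\sum_\sigma u_\sigma^2\lesssim\|dv\|_h^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: lifting.} To each tuple $(a_0,\dots,a_j)$ of nodes with $j\le3$ and diameter at most $10h$, we assign a chain $c(a_0,\dots,a_j)\in C_j$ near $a_0$, with bounded coefficients. We set $c(a)=a$ and use Lemma~\ref{lem:fill}(i) inductively to achieve
\[
 \partial c(a_0,\dots,a_j)=\sum_{i=0}^j(-1)^ic(a_0,\dots,\widehat{a_i},\dots,a_j).
\]
The right-hand side is a cycle by the previous step of the induction. If all $a_i$ lie on $\partial\Omega$, we choose the zero chain. For $w\in V_h^j$, put
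\[
 Lw:=\sum_{a_0,\dots,a_j}w\big(c(a_0,\dots,a_j)\big)\,\chi_{a_0}\,d\chi_{a_1}\wedge\dots\wedge d\chi_{a_j}.
\]
This form has compact support in $\Omega$. At any point, $|Lw|$ is bounded by a multiple of $h^{-j}$ times the largest nearby degree of freedom. When $L(dw)$ is expanded, the terms with $i\ge1$ vanish because $\sum_ad\chi_a=0$, and the term with $i=0$ equals $d(Lw)$. Thus $dL=Ld$. By \eqref{eq:CM} and Lemma~\ref{lem:cont}, there is a $\Psi$ with $d\Psi=dLv$ and $\|\Psi\|_{H^1}\lesssim\|dv\|_h$. We extend all forms by zero.

\emph{Step 2: smoothing.} Let $\rho_h$ be a standard mollifier supported in $B(0,h)$. Patching the outward directions of the boundary charts, and multiplying by a large constant, gives a smooth field $\zeta$ such that $\Phi(x):=x+h\zeta(x)$ satisfies $\dist(\Phi(x),\Omega)>h$ on $\partial\Omega$ for small $h$. The operator $Jw:=\Phi^*(\rho_h*w)$ commutes with $d$, and $Jw=0$ on $\partial\Omega$ if $w$ is supported in $\Om$. Moreover,
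\[
 |J\Psi(x)|+|\nabla J\Psi(x)|\lesssim h^{-3/2}\|\Psi\|_{H^1(B(x,Ch))}.
\]
Set $\phi(a):=J\Psi(a)$. Then $\|\phi\|_{1,h}\lesssim\|\Psi\|_{H^1}$. The rules \eqref{eq:quad} are exact for constants, so the degrees of freedom of $u':=\Pi_h^k(J\Psi-\phi)$ are bounded by a multiple of $h^{k+1}$ times the nearby maximum of $|\nabla J\Psi|$. Hence $h^{1-2k}\sum_\sigma(u'_\sigma)^2\lesssim\|\Psi\|_{H^1}^2$.

\emph{Step 3: homotopy.} Define $g:C_j\to C_j$ by $w(g\sigma)=\int_\sigma JLw$ for all $w\in V_h^j$. Then $\partial g=g\partial$, and $g\sigma$ is a bounded chain near $\sigma$. For a node $a$, the coefficients of $ga$ sum to $1$ unless $a$ is near $\partial\Omega$. Lemma~\ref{lem:fill}(i) therefore yields, successively for $j=0,\dots,k$, maps $T:C_j\to C_{j+1}$ with
\[
 \partial T\sigma=\sigma-g\sigma-T\partial\sigma ,
\]
such that $T\sigma$ is a bounded chain near $\sigma$. Evaluating $v$ on this identity gives
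\[
 v=\Pi_h^kJLv+u''+d(v\circ T),\qquad u''_\sigma:=(dv)(T\sigma).
\]
By Lemma~\ref{lem:cont}, $h^{1-2k}\sum_\sigma(u''_\sigma)^2\lesssim\|dv\|_h^2$. By Stokes' theorem, $d\Pi_h^kJLv=d\Pi_h^kJ\Psi$. The claim follows with $u=u'+u''$.
\end{proof}

\subsection{Short edges}

The remainder in Lemma~\ref{lem:unweighted} may have the same circulation on a very short edge as on a long one. A gradient built on a minimum spanning forest corrects this on all length scales at once.

\begin{lemma}[Gauge]\label{lem:gauge}
For each $u\in V_h^1$ there is a $p\in V_h^0$ with
\[
 \|u-\grad p\|_S^2\lesssim h^{-1}\sum_Eu_E^2+\|\crl u\|_h^2 .
\]
\end{lemma}
\begin{proof}
Let $N_0$ bound the number of nodes in a ball of radius $h$. Call an inner edge \emph{short} if $|E|\le\delta_0h/N_0$. A connected union of short edges has at most $N_0$ nodes, since otherwise $N_0+1$ of them would lie in such a ball.

Identify all boundary nodes to a single root. In the resulting multigraph of short edges, take a spanning forest of minimal total length. Let $p$ vanish at the root and at one node of every other tree, isolated nodes included, and let $w:=u-\grad p$ vanish on the forest. Each $p(a)$ is a signed sum of at most $N_0$ nearby values $u_E$. The edges that are not short thus contribute $\lesssim h^{-1}\sum_Eu_E^2$ to $\|w\|_S^2$.

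Let $E$ be a short edge outside the forest, and $c\in C_1$ its fundamental cycle. By minimality, no edge of $c$ is longer than $E$. The cycle visits the root at most once. In $\Om$ it is therefore a closed path, or a path with both ends on $\partial\Omega$, and it lies in a ball of radius $N_0|E|$ about one of its nodes. Lemma~\ref{lem:fill}(ii) gives $c=\partial c'$, where the facets of $c'$ satisfy $h_F\lesssim|E|$. Consequently
\[
 |w_E|=|w(c)|=|(\crl u)(c')|\lesssim|E|\sum_{F\text{ near }E}h_F^{-1}|(\crl u)_F| .
\]
Divide by $|E|$, square, multiply by $h$, and sum.
\end{proof}

\subsection{Absorbing the remainder}

\begin{lemma}[Edges]\label{lem:absorb}
Let $\Eo$ be an exceptional set. Each $w\in V_h^1$ can be written as
\[
 w=\tilde v+\Pi_h^1\psi+\grad p,\qquad\|\tilde v\|_S^2+h\sum_a|\psi(a)|^2\lesssim\|w\|_S^2 ,
\]
where $\tilde v_E=0$ for $E\notin\Eo$. The functions $\tilde v\in V_h^1$, $\psi\in W_h$, and $p\in V_h^0$ depend linearly on $w$.
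\end{lemma}
\begin{proof}
Let $t_E$ be the unit tangent of $E$. Apply Lemma~\ref{lem:graph} to the graph $G\setminus\Eo$, with $Y_E=2w_Et_E/|E|$, and extend $\xi$ by zero to the other nodes. Then $h\sum_a|\xi_a|^2\lesssim\|w\|_S^2$. The function $w':=w-\Pi_h^1\xi$ vanishes on $G\setminus\Eo$ and satisfies $\|w'\|_S\lesssim\|w\|_S$. Let $\tilde v$ be its restriction to $\Eo$. Every other edge on which $w'$ is nonzero has a regular endpoint, and we assign it to one such endpoint.

Let $a$ be an inner regular node, with edges $E_i$ and tangents $t_i$ oriented away from $a$. Set $r_i=w'_{E_i}/|E_i|$ if $E_i$ is assigned to $a$, and $r_i=0$ otherwise. We seek $\psi_a\in\RR^3$ and $p_a\in\RR$ with
\begin{equation}\label{eq:local}
 \tfrac12\psi_a\cdot t_i-\frac{p_a}{|E_i|}=r_i,\qquad i=1,\dots,4 .
\end{equation}
Consider any solution. If $p_a\le0$, then $\frac12\psi_a\cdot t_i\le\max_j|r_j|$ for all $i$. If $p_a\ge0$, the same holds for $-\psi_a$. Regularity of the node thus gives
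\[
 |\psi_a|\le2\theta^{-1}\max_j|r_j| ,
\]
whatever the edge lengths are. In particular, the square system \eqref{eq:local} is injective and hence solvable. If an edge $E_1$ is assigned to a boundary node, it is the only inner edge there, and we take $\psi_a=2r_1t_1$ and $p_a=0$.

The values $\psi_a$ and $p_a$, placed at $a$ alone, produce an edge function that equals $w'$ on the edges assigned to $a$ and vanishes on all others. Summing over the regular nodes and adding $\xi$ proves the lemma.
\end{proof}

For facets, we argue by duality. Let $[q]_F$ be the jump of $q\in V_h^3$ across an inner facet.

\begin{lemma}[Facets]\label{lem:facet}
Let $u\in V_h^2$.
\begin{enumerate}[(i)]
\item There is a $\tilde z\in V_h^2$ with $\dive\tilde z=\dive u$ and $\|\tilde z\|_S^2\lesssim h^{-3}\sum_Fu_F^2$.
\item Under Assumption~\ref{ass:vor}, there is a $\psi\in W_h$ with $\dive\Pi_h^2\psi=\dive u$ and $h\sum_a|\psi(a)|^2\lesssim h^{-3}\sum_Fu_F^2$.
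\end{enumerate}
\end{lemma}
\begin{proof}
All sums over facets run over inner facets. For $q\in V_h^3$, apply the Poincar\'e inequality for functions of bounded variation on a set $U$ from \eqref{eq:U} that contains the two neighbors of $F$. This gives $h^2|[q]_F|\lesssim\sum_{F'\text{ near }F}|F'||[q]_{F'}|$. Hence
\begin{equation}\label{eq:jump}
 Q^2:=h^4\sum_F[q]_F^2\lesssim h^2\sum_F|F|[q]_F^2\lesssim h^2\sum_Fh_F^2[q]_F^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:func}
 |(q,\dive u)|=\Big|\sum_F[q]_Fu_F\Big|\le h^{-2}Q\Big(\sum_Fu_F^2\Big)^{1/2}.
\end{equation}
Thus $(q,\dive u)$ is a bounded functional of the vector $(h_F[q]_F)_F$. Its Riesz representative is the vector $(\tilde z_F/h_F)_F$ required in (i).

For (ii), write $q_i=q|_{K_i}$. For a facet $F=K_i\cap K_j$, any edge $E$, and any node $a$, set
\[
 j_F:=(q_i-q_j)\frac{x_j-x_i}{|x_j-x_i|},\qquad Y_E:=\sum_{F\supset E}m_{F,E}\,j_F,\qquad f_a:=\sum_{E\ni a}Y_E .
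\]
By \eqref{eq:quad}, $(q,\dive\Pi_h^2\psi)=\sum_a\psi(a)\cdot f_a$. Let $f^2:=\sum_a|f_a|^2$ and $Y^2:=\sum_E|Y_E|^2$. In view of \eqref{eq:func} and the Riesz theorem, it suffices to prove $Q\lesssim f$.

Let $\sigma$ be an edge, or a node that is not a sliver. The sites of the elements containing $\sigma$ span a uniformly nondegenerate simplex, of dimension at most three. So there is a vector $g_\sigma$ with $g_\sigma\cdot(x_j-x_i)=h(q_i-q_j)$ for these sites and $|g_\sigma|\lesssim\osc_\sigma q$, where $\osc_\sigma q$ is the oscillation over these elements. It satisfies $g_\sigma\cdot j_F\ge[q]_F^2$ for $F\supset\sigma$. The weights $m_{F,E}$ are positive, and therefore
\begin{equation}\label{eq:pos}
 \sum_{F\supset E}m_{F,E}[q]_F^2\lesssim|Y_E|\osc_Eq,\qquad
 \sum_{E\ni a}\sum_{F\supset E}m_{F,E}[q]_F^2\lesssim|f_a|\osc_aq
\end{equation}
for all edges $E$ and all nodes $a$ other than slivers.

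Summing the first inequality and using \eqref{eq:jump} gives $Q^2\lesssim YQ$. Next, $|Y_E|^2\lesssim h^2\sum_{F\supset E}m_{F,E}[q]_F^2$. By the second inequality, the edges with an endpoint that is not a sliver contribute $\lesssim fQ$ to $Y^2$. The remaining edges form an admissible graph, so by \eqref{eq:graph} they contribute $\lesssim f^2+fQ$. Altogether $Q^2\lesssim Y^2\lesssim f^2+fQ$, which implies $Q\lesssim f$.
\end{proof}

\subsection{The main result}

\begin{theorem}[Regular decomposition]\label{thm:main}
Let Assumption~\ref{ass:mesh} hold and let $\Eo$ be an exceptional set. Below, $\tilde v\in V_h^1$ denotes a function whose degrees of freedom vanish outside $\Eo$.
\begin{enumerate}[(i)]
\item Each $v\in V_h^1$ can be written as $v=\tilde v+\Pi_h^1\psi+\grad p$, with $\psi\in W_h$, $p\in V_h^0$, and
\[
 \|\tilde v\|_S+\|\psi\|_{1,h}\lesssim\|\crl v\|_h,\qquad\|\grad p\|_h\lesssim\|v\|_{V,h}.
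\]
Under Assumption~\ref{ass:type}, one can take $\tilde v=0$.
\item Each $z\in V_h^2$ can be written as $z=\tilde z+\Pi_h^2\psi+\crl(\tilde v+\Pi_h^1\phi)$, with $\tilde z\in V_h^2$, $\psi,\phi\in W_h$, and
\[
 \|\tilde z\|_S+\|\psi\|_{1,h}\lesssim\|\dive z\|,\qquad\|\tilde v\|_S+\|\phi\|_{1,h}\lesssim\|z\|_{V,h}.
\]
Under Assumption~\ref{ass:vor}, one can take $\tilde z=0$ and $\tilde v=0$.
\end{enumerate}
The constants do not depend on $h$ or on the sizes of the edges and facets.
\end{theorem}
\begin{proof}
(i) Take $\phi$ and $u$ from Lemma~\ref{lem:unweighted}. Since $\crl u=\crl v-\crl\Pi_h^1\phi$, Lemma~\ref{lem:cont} gives $\|\crl u\|_h\lesssim\|\crl v\|_h$. By Lemma~\ref{lem:gauge}, $u$ differs by a gradient from a function $w$ with $\|w\|_S\lesssim\|\crl v\|_h$. Lemma~\ref{lem:absorb} writes $w$ as $\tilde v+\Pi_h^1\psi'$ plus a gradient. Set $\psi=\phi+\psi'$. The first estimate then follows from Lemma~\ref{lem:cont}. The function $v-\tilde v-\Pi_h^1\psi$ has zero curl, so it equals $\grad p$ by exactness. The triangle inequality bounds its norm.

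(ii) Apply Lemma~\ref{lem:unweighted} to $z$, and then the appropriate part of Lemma~\ref{lem:facet} to the remainder $u$. This gives $\tilde z$ and $\psi$ that satisfy the first estimate and $\dive(z-\tilde z-\Pi_h^2\psi)=0$. By exactness, $z-\tilde z-\Pi_h^2\psi=\crl v$ for some $v\in V_h^1$, and $\|\crl v\|_h\lesssim\|z\|_{V,h}$. Now apply (i) to $v$. Under Assumption~\ref{ass:vor}, Lemma~\ref{lem:vor} allows $\tilde v=0$.
\end{proof}

\section{Auxiliary space preconditioning}\label{sec:prec}

Let $A^k:V_h^k\to(V_h^k)'$ be the operator of the norm $\|\cdot\|_{V,h}$. Let $A_W$ be that of $\|\cdot\|_{1,h}$ on $W_h$, and define $A_0$ on $V_h^0$ by $\langle A_0p,p\rangle=\sum_{E=[a,b]}\omega_E(p(a)-p(b))^2$. Let $R^1$ be the diagonal matrix with entries $|E|^2/h$ on $\Eo$ and zero elsewhere, and $R^2$ the diagonal matrix with entries $hh_F^2$. These two matrices invert the form $\|\cdot\|_S^2$ on the respective subspaces. Using a rescaled stabilization as the smoother is an idea from \cite{BN}. Define
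\begin{align*}
 B^1&:=R^1+\Pi_h^1A_W^{-1}(\Pi_h^1)^*+\grad A_0^{-1}\grad^*,\\
 B^2&:=R^2+\Pi_h^2A_W^{-1}(\Pi_h^2)^*+\crl\big(R^1+\Pi_h^1A_W^{-1}(\Pi_h^1)^*\big)\crl^* .
\end{align*}

\begin{theorem}\label{thm:prec}
Under Assumption~\ref{ass:mesh}, with the weights \eqref{eq:weights} and any exceptional set $\Eo$,
\[
 \kappa(B^1A^1)\lesssim1,\qquad\kappa(B^2A^2)\lesssim1 .
\]
Under Assumption~\ref{ass:type}, this holds with $R^1=0$. Under Assumption~\ref{ass:vor}, it holds with $R^1=0$ and $R^2=0$.
\end{theorem}
\begin{proof}
Both operators have the form $B=\sum_j\pi_jA_j^{-1}\pi_j^*$. If the ranges of the $\pi_j$ span the space, the identity underlying the auxiliary space method \cite{Xu,HX} states that
\[
 \langle B^{-1}v,v\rangle=\min\Big\{\sum_j\langle A_jw_j,w_j\rangle:\ \sum_j\pi_jw_j=v\Big\}.
\]
Theorem~\ref{thm:main} shows, in each of the stated cases, that the ranges span and that the minimum is $\lesssim\|v\|_{V,h}^2$. By Lemma~\ref{lem:cont} and $dd=0$, each $\pi_j$ is bounded into $\|\cdot\|_{V,h}$. So the minimum is also $\gtrsim\|v\|_{V,h}^2$.
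\end{proof}

\begin{remark}
The matrix $A_0$ and the three identical blocks of $A_W$ are sparse, symmetric, and diagonally dominant. Their inverses may be replaced by any spectrally equivalent operators, such as those furnished by the nearly linear time solvers of \cite{ST}, which need no geometric assumptions.
\end{remark}

\section{A nodal method for the Maxwell eigenvalue problem}\label{sec:maxwell}

\subsection{The method}

Let $0<\lambda_1\le\lambda_2\le\dots$ be the positive eigenvalues, repeated according to multiplicity, of the problem
\begin{equation}\label{eq:max}
 u\in H_0^{\crl}:\qquad(\crl u,\crl w)=\lambda(u,w)\quad\forall w\in H_0^{\crl}.
\end{equation}
They are given by the min-max principle on the divergence-free fields in $H_0^{\crl}$, see \cite{Boffi}. For $\psi\in W_h$, let $P\psi:=\overline{\Pi_h^1\psi}$, and define
\begin{gather*}
 c_h(\psi,\phi):=(\crl\Pi_h^1\psi,\crl\Pi_h^1\phi)_h,\qquad m_h(\psi,\phi):=(P\psi,P\phi)+s_h(\psi,\phi),\\
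 s_h(\psi,\phi):=h^3\sum_K\sum_{a\in K}\big(\psi(a)-P\psi|_K\big)\cdot\big(\phi(a)-P\phi|_K\big).
\end{gather*}
By Lemma~\ref{lem:cont}, $m_h(\psi,\psi)\eqsim h^3\sum_a|\psi(a)|^2$, so the mass matrix is uniformly well conditioned. The discrete problem is
\begin{equation}\label{eq:maxh}
 \psi\in W_h:\qquad c_h(\psi,\phi)=\lambda_h\,m_h(\psi,\phi)\quad\forall\phi\in W_h .
\end{equation}
Its positive eigenvalues are denoted by $\lambda_{h,1}\le\lambda_{h,2}\le\cdots$. Their eigenvectors span $X_h$, the $m_h$-orthogonal complement of the kernel of $\crl\Pi_h^1$.

Throughout this section, Assumption~\ref{ass:type} holds. We allow any facet weights with
\begin{equation}\label{eq:range}
 h/h_F^2\lesssim\omega_F\lesssim h^3/|F|^2 ,
\end{equation}
which includes the choice $h/|F|$ of \cite{BN}. The norm equivalence in Lemma~\ref{lem:cont} persists in this range. So does the bound on $\psi$ in Theorem~\ref{thm:main}(i), since larger weights only increase its right-hand side. Constants may now also depend on the smooth fields and the eigenvalue under consideration.

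\subsection{Consistency and compactness}

We call a field \emph{smooth} if it is the restriction of a field in $C^3(\RR^3)$.

\begin{lemma}[Commuting nodal interpolant]\label{lem:fortin}
There is a linear map $I_h$ from smooth fields $u\in H_0^{\crl}$ to $W_h$ with $\crl\Pi_h^1I_hu=\Pi_h^2\crl u$ and
\[
 \big\|PI_hu-\overline{\Pi_h^1u}\big\|\lesssim h^2,\qquad
 \big\|\overline{\Pi_h^1u}-u\big\|+\big\|\overline{\Pi_h^2\crl u}-\crl u\big\|\lesssim h .
\]
The stabilization terms in $m_h(I_hu,I_hu)$ and $c_h(I_hu,I_hu)$ are $O(h^2)$.
\end{lemma}
\begin{proof}
Let $u_I\in W_h$ have the nodal values of $u$, and let $w=\Pi_h^1(u-u_I)$. The error of the trapezoidal rule is $|w_E|\lesssim|E|^3$, so $\|w\|_S\lesssim h$. Lemma~\ref{lem:absorb}, with $\Eo=\emptyset$, gives $\psi$ with $\crl\Pi_h^1\psi=\crl w$ and $h^3\sum_a|\psi(a)|^2\lesssim h^4$. Set $I_hu=u_I+\psi$. The commuting property follows from Stokes' theorem, and the first bound from Lemma~\ref{lem:cont}.

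On $u$ and $\crl u$, the operators $\Pi_h^k$ are the canonical interpolants, which reproduce constants on each element. Subtracting a constant and using Lemma~\ref{lem:mom} shows that the two other differences are $O(h)$ pointwise. Together with $\omega_F|F|^2\lesssim h^3$, this also bounds the stabilization terms.
\end{proof}

\begin{lemma}[Integration by parts]\label{lem:ibp}
For $H\in C^2(\RR^3)^3$, let $D(e,H):=(\overline{\crl e},H)-(\bar e,\crl H)$. For $v\in V_h^1$ and smooth $u\in H_0^{\crl}$,
\[
 |D(v,H)|\lesssim h\|v\|_{V,h},\qquad|D(\Pi_h^1u-u,H)|\lesssim h^2 .
\]
\end{lemma}
\begin{proof}
Let $H_K$ be the affine Taylor polynomial of $H$ at $c_K$. Summing \eqref{eq:green} over the elements gives
\begin{multline*}
 D(e,H)=\sum_K\int_K\crl e\cdot(\bar H-H_K)-\sum_K\int_Ke\cdot\big(\overline{\crl H}-\crl H_K\big)\\
 +\sum_{F\text{ inner}}\int_F(n\times e)\cdot(H_K-H_{K'}),
\end{multline*}
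where $n$ points from $K$ to $K'$. The three test fields are affine, and the second is constant. Their sizes are $O(h)$, $O(h)$, and $O(h^2)$. For $e=v$, Lemma~\ref{lem:mom} bounds the terms belonging to $K$ by a multiple of
\begin{equation}\label{eq:locD}
 h^2\max_{F\subset K}|(\crl v)_F|+h^3\max_{E\subset K}|v_E| .
\end{equation}
There are $O(h^{-3})$ elements, so the Cauchy--Schwarz inequality yields the first estimate.

For $e=\Pi_h^1u-u$, both $e$ and $\crl e$ are errors of canonical interpolation. On $K$, they are unchanged if constants are subtracted from $u$ and from $\crl u$, respectively. After this subtraction the smooth parts are $O(h)$, and the facet and edge degrees of freedom in \eqref{eq:locD} are $O(h^3)$ and $O(h^2)$. Each element thus contributes $O(h^5)$.
\end{proof}

The next lemma is a discrete compactness property in the sense of Kikuchi \cite{Kik}. It is the point at which we need the remainder in Theorem~\ref{thm:main} to vanish.

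\begin{lemma}[Compactness]\label{lem:compact}
Let $h\to0$ and let $\psi_h\in X_h$ satisfy $c_h(\psi_h,\psi_h)\lesssim1$. Then there is a divergence-free $u\in H_0^{\crl}$ such that, along a subsequence,
\[
 P\psi_h\to u\ \text{ in }L^2,\qquad s_h(\psi_h,\psi_h)\to0,\qquad\overline{\crl\Pi_h^1\psi_h}\rightharpoonup\crl u\ \text{ in }L^2 .
\]
\end{lemma}
\begin{proof}
Theorem~\ref{thm:main}(i) gives $\phi_h\in W_h$ with $\crl\Pi_h^1\phi_h=\crl\Pi_h^1\psi_h$ and $\|\phi_h\|_{1,h}\lesssim1$. As $\psi_h\in X_h$, we have
\begin{equation}\label{eq:orth}
 m_h(\psi_h,\psi_h)=m_h(\psi_h,\phi_h).
\end{equation}
In particular, $m_h(\psi_h,\psi_h)$ is bounded.

With $o_K$ defined for $\phi_h$ as in the proof of Lemma~\ref{lem:cont}, we have $|\phi_h(a)-P\phi_h|_K|\lesssim o_K$ at the nodes of $K$. Hence $s_h(\phi_h,\phi_h)\lesssim h^2$. By Lemma~\ref{lem:fill}(i) with $j=0$, the difference of $\phi_h$ at two nearby nodes is bounded by a multiple of the sum of the nearby $o_K$. So $\sum_a\phi_h(a)\chi_a$ is bounded in $H^1(\Omega)$ and differs from $P\phi_h$ by $O(h)$ in $L^2$. By Rellich's theorem, $P\phi_h\to\phi$ in $L^2$ along a subsequence.

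Along a further subsequence, $P\psi_h\rightharpoonup u$ and the mean curls converge weakly to some $b$. Lemma~\ref{lem:ibp} gives $(b,H)=(u,\crl H)=(\phi,\crl H)$ for all $H\in C^2(\RR^3)^3$. Thus $u$ and $\phi$ lie in $H_0^{\crl}$ and have curl $b$, so that $\phi-u\in\grad H_0^1$.

For $q\in C_c^\infty(\Omega)$, the field $I_h\grad q$ lies in the kernel of $\crl\Pi_h^1$. Hence $0=m_h(\psi_h,I_h\grad q)\to(u,\grad q)$, and $u$ is divergence-free. Passing to the limit in \eqref{eq:orth}, we find
\[
 \|P\psi_h\|^2+s_h(\psi_h,\psi_h)\to(u,\phi)=\|u\|^2 .
\]
Together with the weak convergence, this proves the lemma.
\end{proof}

\subsection{Spectral correctness}

\begin{theorem}\label{thm:maxwell}
Consider meshes with $h\to0$ that satisfy Assumptions~\ref{ass:mesh} and~\ref{ass:type} with fixed $\gamma$ and $\theta$, and weights that satisfy \eqref{eq:range}. Then the following hold for each $j\ge1$.
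\begin{enumerate}[(i)]
\item $\lambda_{h,j}\to\lambda_j$. If $\psi_{h,j}$ are corresponding $m_h$-normalized eigenvectors, every subsequence of $P\psi_{h,j}$ has a further subsequence that converges in $L^2$ to a normalized eigenfunction for $\lambda_j$.
\item If all eigenfunctions for $\lambda_j$ are smooth, then $|\lambda_{h,j}-\lambda_j|\lesssim h^2$ for small $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $Z$ be the $L^2$-projection onto divergence-free fields, and let $\epsilon>0$. By density, there is a $j$-dimensional space of fields $w\in C_c^\infty(\Omega)^3$ on which $Z$ is injective and $\|\crl w\|^2\le(\lambda_j+\epsilon)\|Zw\|^2$. Let $w_h$ be the $m_h$-projection of $I_hw$ onto $X_h$. Lemma~\ref{lem:fortin} gives $c_h(w_h,w_h)\to\|\crl w\|^2$. The only divergence-free field in $H_0^{\crl}$ with the same curl as $w$ is $Zw$, so Lemma~\ref{lem:compact} gives $m_h(w_h,w_h)\to\|Zw\|^2$. These are quadratic forms on a fixed finite-dimensional space. The min-max principle therefore yields $\limsup\lambda_{h,j}\le\lambda_j+\epsilon$.

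Conversely, start from any subsequence and apply Lemma~\ref{lem:compact} to $m_h$-orthonormal eigenvectors $\psi_{h,1},\dots,\psi_{h,j}$. Their limits $u_1,\dots,u_j$ are divergence-free and orthonormal. By weak lower semicontinuity, $\|\crl u\|^2\le\liminf\lambda_{h,j}\,\|u\|^2$ on their span. Hence $\lambda_j\le\liminf\lambda_{h,j}$, and the eigenvalues converge. Testing \eqref{eq:maxh} with $I_hw$ for $w\in C_c^\infty(\Omega)^3$ and passing to the limit shows that $u_j$ solves \eqref{eq:max} with $\lambda=\lambda_j$.

(ii) Write $\lambda=\lambda_j$, $b_h=c_h-\lambda m_h$, and $\|\phi\|_*^2=c_h(\phi,\phi)+m_h(\phi,\phi)$. Let $u$ be a normalized eigenfunction and $H=\crl u$, so that $\crl H=\lambda u$. Lemmas~\ref{lem:fortin} and~\ref{lem:ibp} give
\begin{equation}\label{eq:res}
 b_h(I_hu,\phi)=D(\Pi_h^1\phi,H)+O(h)\|\phi\|_*=O(h)\|\phi\|_*\qquad\forall\phi\in W_h .
\end{equation}
With $e=\Pi_h^1u-u$, we have $\|\bar u+\bar e\|^2=\|u\|^2+2(\bar e,u)+O(h^2)$, and likewise for the curls. Since $\|\crl u\|^2=\lambda\|u\|^2$, the same lemmas give
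\begin{equation}\label{eq:ray}
 b_h(I_hu,I_hu)=2D(e,H)+O(h^2)=O(h^2).
\end{equation}

Let $M_h$ be the span of the eigenvectors $\psi_{h,i}$ with $\lambda_i=\lambda$. Split $I_hu=\psi+\psi^\perp$ into its component in $M_h$ and the $m_h$-orthogonal rest. By (i), every other eigenvalue $\mu$ of \eqref{eq:maxh}, zero included, satisfies $|\mu-\lambda|\gtrsim1+\mu$ for small $h$. Expanding \eqref{eq:res} in eigenvectors thus gives $\|\psi^\perp\|_*\lesssim h$. With \eqref{eq:ray}, we obtain
\[
 b_h(\psi,\psi)=O(h^2),\qquad m_h(\psi,\psi)=1+O(h),
\]
uniformly over normalized $u$. The linear map $u\mapsto\psi$ is then injective for small $h$, and it is onto $M_h$ because the dimensions agree. Choosing $u$ such that $\psi$ is a multiple of $\psi_{h,j}$ completes the proof.
\end{proof}

\begin{remark}
The mass matrix uses the mean of $\Pi_h^1\psi$, because this is the quantity that appears in Lemma~\ref{lem:ibp}. The theorem makes no claim for a lumped mass matrix, or for one based on the mean of $\psi$ itself.
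\end{remark}

\section{Conclusion}\label{sec:concl}

On meshes of Voronoi type, the lowest order edge space is the stable sum of interpolated nodal fields and gradients, however small the edges and facets are. The nodal solves of the Hiptmair--Xu preconditioner then suffice on their own, and the same holds for the facet space on Voronoi meshes with sparse slivers. The decomposition also makes the auxiliary space a spectrally correct Maxwell element.

Several questions remain. We do not know whether the condition on slivers can be omitted for generic Voronoi meshes with an arbitrary bounded ratio $R/s$. For such meshes, Theorem~\ref{thm:prec} still applies with a smoother on the edges that join two slivers. For singular eigenfunctions we have proved convergence but no rate. Finally, the constants have not been studied numerically, and such a study would show whether a smoother remains useful in practice where the theory no longer requires it.

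\end{document}
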